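\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\hO}{\hat{\Omega}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\Sph}{\mathbb{S}}

\title{Fisher IPM without Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher GAN compares two distributions through a critic whose second moment
is constrained on the data. Its theory ends in a generalization theorem: the
critic learned from samples recovers the Chi-squared distance, up to an
approximation error and a statistical error. We give a self-contained proof
of about one page, which includes the two population theorems on which the
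result rests. The proof needs no local Rademacher complexities, no Talagrand
inequality and no contraction lemma. It also gives a stronger bound: the
Lagrange multiplier no longer multiplies a complexity term, and the failure
probability drops from $12e^{-\tau}$ to $2e^{-\tau}$.
\end{abstract}

\section{Introduction}

An Integral Probability Metric (IPM) is the largest difference of means that
a class of critics can achieve between two distributions. The Fisher IPM of
Mroueh and Sercu \cite{fisher} normalizes each critic by its pooled second
moment. They relate it to the Chi-squared distance $\chi_2$ in three stages.
With unrestricted critics the two are equal (their Theorem~1). Restricting
the critics costs an approximation error (Theorem~2). Learning the critic
from samples costs a further statistical error (Theorem~3). We take the last
statement, which builds on the other two, as the main theorem, and we prove
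all three.

The population statements already have a short proof. The Lagrangian
argument of \cite{fisher} was replaced in Sobolev GAN
\cite[Theorem~1]{sobolev} by two lines of Hilbert space geometry, the same
use of Cauchy--Schwarz as in the Hammersley--Chapman--Robbins bound
\cite{cr}. We write that argument as one identity, which yields both
population theorems, and we claim no essential improvement on it.

The work lies in the finite sample statement. For an IPM over a fixed class,
symmetrization and McDiarmid's inequality \cite{mcd} suffice; see
Sriperumbudur et al.\ \cite[Theorem~11]{ipm} and, for GANs, Zhang et al.\
\cite{zhang}. The feasible set of the Fisher critic, however, moves with the
sample. The proof in \cite{fisher}, the only one we know, deals with this by
passing back and forth between empirical and population balls, using the
local Rademacher theory of Bartlett, Bousquet and Mendelson \cite{bbm}. We
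show that this is unnecessary.

Our contributions are as follows:
\begin{enumerate}
\item We control the constraint at a \emph{single deterministic critic}, the
population optimum. This is a bound on a sum of independent scalars. It
replaces all uniform control of squared critics, and with it the contraction
lemma.
\item We observe that the leading local complexity in \cite{fisher} is taken
over a ball that \emph{contains the whole class}. One global supremum
therefore proves the bound at full strength, and no comparison of balls is
needed.
\item We obtain a bound with explicit constants and one complexity term in
place of two (Table~\ref{tab}). The two tail estimates that it needs are
classical, and we prove both in full.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{The two proofs of the generalization theorem.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Fisher GAN \cite{fisher} & This paper\\
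\midrule
Suprema of empirical processes to control & 4 & 1\\
Talagrand-type concentration & cited & not needed\\
Contraction lemma & cited & not needed\\
Comparison of empirical and population balls & both directions & not needed\\
Complexity term multiplied by $\hl$ & yes & no\\
Failure probability & $12e^{-\tau}$ & $2e^{-\tau}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Learning a Critic with Fisher IPM}\label{sec:setup}

\textbf{Population form.}
Let $\PP\neq\QQ$ be probability measures on a measurable space
$\mathcal X$, and let $\mu=\frac{\PP+\QQ}{2}$. Write
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\Sph$ for the inner product,
norm and unit sphere of $\mathcal L_2(\mathcal X,\mu)$. For a class $\cH$
that meets $\Sph$, set
\[
\cE(f)=\EE_{\PP}f-\EE_{\QQ}f,\qquad \Omega(f)=\|f\|^2,\qquad
d_{\cH}(\PP,\QQ)=\sup_{f\in\cH\cap\Sph}\cE(f).
\]
This is the constrained form of the Fisher IPM. It covers the Rayleigh
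quotient form $\sup_f\cE(f)/\|f\|$, which is the constrained form for the
class of positive multiples of elements of $\cH$.

\medskip\noindent\textbf{Chi-squared distance.}
The density $h=d(\PP-\QQ)/d\mu$ satisfies $|h|\le2$ and is nonzero in
$\mathcal L_2(\mathcal X,\mu)$. Define
\[
\chi_2=\chi_2(\PP,\QQ)=\|h\|,\qquad f_\chi=h/\chi_2\in\Sph .
\]
If $\PP$ and $\QQ$ have densities $p$ and $q$, then
$h=\frac{p-q}{(p+q)/2}$ and $\chi_2^2=\int\frac{(p-q)^2}{(p+q)/2}$, as in
\cite{fisher}.

\medskip\noindent\textbf{Empirical form.}
Let $X_1,\dots,X_N\sim\PP$ and $X_{N+1},\dots,X_{N+M}\sim\QQ$ be
independent. Put $a_i=1/N$ for $i\le N$, $a_i=-1/M$ for $i>N$, and
$n=\frac{MN}{M+N}$. Then $\sum_i|a_i|=2$, $\sum_ia_i^2=1/n$ and
$|a_i|\le1/n$. Define
\[
\hE(f)=\sum_i a_if(X_i),\qquad
\hO(f)=\frac12\sum_i|a_i|f^2(X_i),\qquad
\cR(\mathcal F)=\EE_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_ia_if(X_i),
\]
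where the $\sigma_i$ are independent uniform signs. Thus $\cR$ is the
empirical Rademacher complexity denoted $\mathcal R_{M,N}$ in
\cite{fisher}. As usual \cite{bbm}, suprema are assumed measurable.

\medskip\noindent\textbf{Lagrange multiplier.}
The learned critic $\hat f$ maximizes $\hE$ over $\{f\in\cH:\hO(f)=1\}$.
Its Lagrange multiplier $\hl\ge0$ has the same meaning as in
\cite[Appendix~E]{fisher}: $\hat f$ maximizes the empirical Lagrangian at
$\hl$, that is,
\begin{equation}\label{eq:saddle}
\hE(f)+\frac{\hl}{2}\bigl(1-\hO(f)\bigr)\le\hE(\hat f)
\qquad\text{for all }f\in\cH .
\end{equation}
The existence of this saddle point is assumed in \cite{fisher}. We use
\eqref{eq:saddle} only at the population optimum, where it is inequality~(i)
of their proof. Appendix~\ref{app:mult} shows that the assumption cannot
simply be dropped.

\section{Theory}\label{sec:theory}

We keep the numbering of \cite{fisher} and begin with the population
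statements, which are proved in Appendix~\ref{app:pop}.

\begin{theorem}[Unrestricted critics]\label{thm:full}
For $\cH=\mathcal L_2(\mathcal X,\mu)$ we have $d_{\cH}(\PP,\QQ)=\chi_2$.
The optimal critic is $f_\chi$, and it is unique up to $\mu$-null sets.
\end{theorem}

In a smaller class, the loss is determined by the distance to $f_\chi$.

\begin{theorem}[Restricted critics]\label{thm:approx}
For every class $\cH$ that meets $\Sph$,
\[
d_{\cH}(\PP,\QQ)=\chi_2\sup_{f\in\cH\cap\Sph}\langle f,f_\chi\rangle,
\qquad
\frac{\chi_2-d_{\cH}(\PP,\QQ)}{\chi_2}
=\frac12\inf_{f\in\cH\cap\Sph}\|f-f_\chi\|^2 .
\]
\end{theorem}

The main theorem concerns $\cE(\hat f)$, the value of the learned critic on
fresh data. Its proof is in Appendix~\ref{app:gen}.

\begin{theorem}[Learned critics]\label{thm:gen}
Assume that $|f|\le\nu$ for all $f\in\cH$, and that $f^*$ maximizes $\cE$
over $\cH\cap\Sph$. Let $\hat f$ be the learned critic and $\hl$ its
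Lagrange multiplier. Fix $\tau>0$ and put $\delta=\nu\sqrt{\tau/(2n)}$. With
probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:main}
\frac{\chi_2-\cE(\hat f)}{\chi_2}\le
\underbrace{\frac12\inf_{f\in\cH\cap\Sph}\|f-f_\chi\|^2}_{\text{approximation}}
+\underbrace{\frac{\varepsilon_n}{\chi_2}}_{\text{estimation}},
\qquad
\varepsilon_n=2\,\cR(\cH)+8\delta+\hl\Bigl(\delta+\frac{\delta^2}{2}\Bigr).
\end{equation}
\end{theorem}

\noindent\textbf{Recovering the published bound.}
Write $\cH_r=\{f\in\cH:\hO(f)\le r\}$. Theorem~3 of \cite{fisher} is the
inequality in \eqref{eq:main}, with probability $1-12e^{-\tau}$ and with
$\varepsilon_n$ replaced by
\begin{equation}\label{eq:old}
c_3\,\cR\bigl(\cH_{1+\nu^2+2\eta_n}\bigr)
+c_4(1+2\nu\hl)\,\cR\bigl(\cH_{1+\nu^2/2+\eta_n}\bigr)+O(1/\sqrt n).
\end{equation}
Here $c_1,\dots,c_4$ are numerical constants and
$\eta_n\ge c_1\nu\cR(\cH)+c_2\nu^2\tau/n\ge0$.

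Every $f\in\cH$ has $\hO(f)\le\nu^2$, so the first class in \eqref{eq:old}
is $\cH$ itself. The second class contains $\hat f$, and the complexity of a
nonempty class is nonnegative. Hence Theorem~\ref{thm:gen} gives
\eqref{eq:old} with $c_3=2$ and any $c_1,c_2,c_4\ge0$.

Nothing is lost inside the $O(1/\sqrt n)$ either. Up to numerical factors,
our remainder consists of $\nu\sqrt{\tau/n}$, $\hl\nu\sqrt{\tau/n}$ and
$\hl\nu^2\tau/n$. The remainder in \cite{fisher}, where $\hl$ is assumed
bounded, contains all three. The first comes from their bound on $Z_2$ and
the other two from their bound on $\hl Z_3$.

\section{Conclusion}

The data dependent constraint of Fisher GAN adds only one scalar tail bound
to the analysis of an ordinary IPM. The Lagrangian compares the learned
critic with one fixed competitor, and only the second moment of that
competitor has to concentrate.

\appendix
\begin{center}\large\textbf{Supplementary Material}\end{center}

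\section{Proofs of the Population Theorems}\label{app:pop}

\begin{proof}[Proof of Theorems \ref{thm:full} and \ref{thm:approx}]
By the definition of $h$, we have
$\cE(f)=\langle f,h\rangle=\chi_2\langle f,f_\chi\rangle$. For $f\in\Sph$,
expanding the square gives
\[
\frac{\cE(f)}{\chi_2}=\langle f,f_\chi\rangle=1-\frac12\|f-f_\chi\|^2 .
\]
The right side is at most $1$, with equality exactly when $f=f_\chi$. This
is Theorem~\ref{thm:full}. Taking the supremum over $\cH\cap\Sph$ gives
Theorem~\ref{thm:approx}.
\end{proof}

\section{Theorem 3: Proof of the Generalization Bound}\label{app:gen}

The opening Lagrangian comparison comes from \cite{fisher}, where the term
$\hO(f^*)-1$ is then enlarged to a supremum. We leave it as it is. The bound
on $Z$ below is the classical argument for Rademacher penalties
\cite{kol,bbl}, with the proof of McDiarmid's inequality \cite{mcd} written
out. The bound on $\hO(f^*)$ is a multiplicative Chernoff bound.

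\begin{proof}[Proof of Theorem \ref{thm:gen}]
By Theorem~\ref{thm:approx}, the approximation term in \eqref{eq:main}
equals $(\chi_2-\cE(f^*))/\chi_2$. So we must show that
$\cE(f^*)-\cE(\hat f)\le\varepsilon_n$. Let
$Z=\sup_{f\in\cH}(\hE-\cE)(f-f^*)$. By linearity and \eqref{eq:saddle} at
$f=f^*$,
\begin{equation}\label{eq:basic}
\cE(f^*)-\cE(\hat f)
=(\hE-\cE)(\hat f-f^*)+\hE(f^*)-\hE(\hat f)
\le Z+\frac{\hl}{2}\bigl(\hO(f^*)-1\bigr).
\end{equation}
We bound both $Z$ and $\hO(f^*)$ by Markov's inequality, in the following
form: for a bounded random variable $V$ and $t>0$,
\begin{equation}\label{eq:markov}
V\le\frac{\log\EE e^{tV}+\tau}{t}
\qquad\text{with probability at least }1-e^{-\tau}.
\end{equation}

\medskip\noindent\textbf{Bounding $Z$.}
Let $G=Z-2\cR(\cH)$, and let $(X_i')$ be an independent copy of the sample.
The term $(\hE-\cE)(f^*)$ has mean zero, so Jensen's inequality gives
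\[
\EE Z\le\EE\sup_{f\in\cH}\sum_ia_i\bigl(f(X_i)-f(X_i')\bigr)
=\EE\sup_{f\in\cH}\sum_i\sigma_ia_i\bigl(f(X_i)-f(X_i')\bigr)
\le2\,\EE\cR(\cH).
\]
The equality holds because exchanging $X_i$ and $X_i'$ preserves the joint
law. Thus $\EE G\le0$.

Changing $X_i$ alone moves each of $Z$ and $2\cR(\cH)$ by at most
$4\nu|a_i|$. By independence, given $X_1,\dots,X_{i-1}$, the increment
\[
D_i=\EE[G\mid X_1,\dots,X_i]-\EE[G\mid X_1,\dots,X_{i-1}]
\]
is therefore centered and lies in an interval of length $8\nu|a_i|$. Let
$\psi_i(t)=\log\EE[e^{tD_i}\mid X_1,\dots,X_{i-1}]$. Then
$\psi_i(0)=\psi_i'(0)=0$, and $\psi_i''(t)$ is the variance of a tilted law
on that interval, hence at most $(4\nu a_i)^2$. So
$\psi_i(t)\le8\nu^2a_i^2t^2$. Since $G\le\sum_iD_i$, successive conditioning
gives
\[
\log\EE e^{tG}\le\frac{8\nu^2t^2}{n}=\frac{16\delta^2t^2}{\tau}.
\]
Take $t=\tau/(4\delta)$ in \eqref{eq:markov}. With probability at least
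$1-e^{-\tau}$,
\begin{equation}\label{eq:Z}
Z\le2\cR(\cH)+8\delta .
\end{equation}

\medskip\noindent\textbf{Bounding $\hO(f^*)$.}
Since $f^*$ is deterministic, $\hO(f^*)$ is the sum of the independent
variables $W_i=\frac12|a_i|f^*(X_i)^2$. They satisfy
$0\le W_i\le\nu^2/(2n)=\delta^2/\tau$ and $\sum_i\EE W_i=\Omega(f^*)=1$.
Take $t=\frac{\tau}{\delta(1+\delta)}$, so that
$tW_i\le\frac{\delta}{1+\delta}$. For $0\le u\le\frac{\delta}{1+\delta}$ we
have $e^u\le\frac1{1-u}\le1+(1+\delta)u$. Hence
\[
\EE e^{t\hO(f^*)}\le\prod_i\bigl(1+(1+\delta)\,t\,\EE W_i\bigr)
\le e^{(1+\delta)t}.
\]
By \eqref{eq:markov}, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:Om}
\hO(f^*)\le1+\delta+\tau/t=(1+\delta)^2 .
\end{equation}

\medskip\noindent\textbf{Combining the bounds.}
With probability at least $1-2e^{-\tau}$, both \eqref{eq:Z} and
\eqref{eq:Om} hold. Neither event involves $\hat f$ or $\hl$, so their
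dependence on the sample does not matter. Since $\hl\ge0$, substitution in
\eqref{eq:basic} gives $\cE(f^*)-\cE(\hat f)\le\varepsilon_n$.
\end{proof}

\section{The Lagrange Multiplier}\label{app:mult}

The proofs above do not use this appendix, which explains the assumption
\eqref{eq:saddle} inherited from \cite{fisher}.

\medskip\noindent\textbf{When it is automatic.}
Suppose that $\cH$ is symmetric and that $\hat f$, with $\hO(\hat f)=1$,
maximizes the empirical Rayleigh quotient $\hE(f)/\hO(f)^{1/2}$ over $\cH$.
Put $\hl=\hE(\hat f)$. Cauchy--Schwarz gives $|\hE(f)|\le2\hO(f)^{1/2}$, so
by symmetry $\hl\in[0,2]$. For every $f\in\cH$,
\[
\hE(f)\le\hl\,\hO(f)^{1/2}\le\frac{\hl}{2}\bigl(1+\hO(f)\bigr),
\]
which is \eqref{eq:saddle}. In this case
$\varepsilon_n\le2\cR(\cH)+10\delta+\delta^2$.

\medskip\noindent\textbf{Why it cannot be dropped.}
On $\mathcal X=\{0,1\}$, let $\PP$ be the point mass at $0$ and let $\QQ$ be
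uniform. Take $g(x)=-2x$ and $\cH=\{\pm1,\pm g\}$. Then $\Omega(g)=1$ and
$\cE(g)=1$, so $f^*=g$. Let $N=M$ be odd, and let $k$ be the number of
sample points equal to $1$. Then $\hO(g)=2k/M\ne1$, so only the constants
are empirically feasible. Therefore $\cE(f^*)-\cE(\hat f)=1$ for every
sample, although $\cR(\cH)=O(1/\sqrt n)$.

\end{document}
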